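\documentclass[12pt]{amsart}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{setspace}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{Rental harmony with rules on who may share a room}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study envy-free division of the rent among two or more shared rooms. Preferences may depend on the entire price vector; they are nonempty and closed, and free rooms are liked. Instead of a capacity, each room has a rule, monotone under inclusion, that rejects some groups of agents (including the empty one) as too small and some as too large. We prove that an envy-free allocation obeying the rules exists for every preference profile if and only if the rules satisfy three combinatorial conditions. The theorem of Azrieli and Shmaya is the special case of fixed capacities. For every $s$ we also characterize the rules under which prices can always be set without consulting any given $s$ agents. The proof combines Sperner's lemma with a marriage lemma for arbitrary monotone constraints. We give applications to cake cutting, to tenants in conflict and to households of different sizes.
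\end{abstract}

\maketitle
\onehalfspacing

\section{Introduction}

\emph{Envy-freeness} asks that each agent be at least as happy with her own share as with that of anyone else \cite{fol-67}. When the shares are rooms in a house and the rent can be divided among the rooms at will, this means that everybody lives in a room she likes best at the posted prices. Su \cite{su-99} named this \emph{rental harmony}. Azrieli and Shmaya \cite{azr-14} proved that harmony is attainable when each room must be filled by a prescribed positive number of roommates, these numbers adding up to the number of agents. Their agents may react to the entire price vector in any way, subject to three assumptions: Some room is always liked, free rooms are liked, and preferences have a closed graph.

In this paper we keep these assumptions on preferences, but whether a group may occupy a room can depend on who its members are. Each room comes with a \emph{rule} that rejects some groups as too small and some as too large. We require only that subsets of a too small group are too small, that supersets of a too large group are too large, and that the empty group is too small and not too large. The question is which rules guarantee harmony whatever the preferences turn out to be.

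Many natural restrictions are not head counts. The agents may be households of different sizes. Two of them may be unable to live together, in which case this pair is `too large' for every room. A group may exhaust any one of several resources of a room, or it may be `too small' until its members have between them the skills needed to run the room. Such restrictions can also be combined, and can vary from room to room.

The closest earlier results are those of \cite{azr-14} and of Segal-Halevi \cite{seg-22}. The latter extends the theorem with capacities to a wider class of `compensable' tenants, and observes that one agent may be \emph{secretive}: Prices can be fixed before she reveals her choice. This builds on results for single occupancy \cite{asa-18,fri-19,woo-80} and on the multilabeled Sperner lemma of Meunier and Su \cite{meu-19}, who also protect a division against the loss of surplus pieces or agents. Versions for dividing a cake among groups appear in \cite{iga-21,seg-21}. In all these works a group is constrained by its size alone. Matroids and more general complexes enter the K-K-M theorems of McGinnis \cite{mcg-24} and Sober\'on \cite{sob-26}, but there they restrict a selected set of representatives, one for each piece, and the other agents are not placed.

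We add to this literature in three ways. First, Theorem \ref{thm-main} determines exactly which rules guarantee harmony. With $k\ge2$ rooms there are only three obstacles: One agent can turn a too small group into a too large one; or there are too small groups, one for each room, that leave out fewer than $k$ agents; or there are too large groups, one for each room, whose overlaps form no cycle. Capacities that add up to the number of agents have none of these defects, which gives the theorem of \cite{azr-14}. When an obstacle is present, harmony already fails for quasi-linear preferences (amended so that free rooms are liked). Thus quasi-linear preferences are a complete test for general ones, a conclusion similar in spirit to the duality of \cite{bal-20} for economies with income effects.

Second, Theorem \ref{thm-secret} characterizes, for every $s\ge1$, the rules under which any $s$ agents may be secretive. For $s=1$ the conditions are those of Theorem \ref{thm-main}, so rules that guarantee harmony always tolerate one secretive agent.

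Third, we use a different method. Earlier proofs for groups find prices at which the number of agents who want each set of rooms is large enough, and then apply Hall's theorem or a flow argument. A general rule offers nothing to count. We replace Hall's theorem by a lemma which says that if the agents cannot all be placed in rooms they like, then some set of rooms carries a forest of too large groups whose members like no room outside the set. Sperner's lemma yields nested demands whose forests together reach every room, and we splice these forests into one. The outcome is a minimax theorem for monotone set functions (Theorem \ref{thm-load}). It also gives a short proof of Mahara's theorem on fair and efficient allocation of chores \cite{mah-25}, for positive costs and at least as many chores as people. Mahara's proof, which follows the K-K-M lemma with exchanges along a forest, is a precursor of ours. His forest comes from perturbing additive costs, a step that has no counterpart for general preferences.

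Section \ref{sec-main} contains the model, the main theorem and its proof. Secretive agents, cake cutting and other applications are treated in Section \ref{sec-variations}, and Section \ref{sec-comments} discusses the assumptions. The two tools used in the proof are in the appendices.

\section{Theorem and proof}\label{sec-main}

There is a set $N$ of $n\ge1$ \emph{agents} and a set $R$ of $k\ge2$ \emph{rooms}. A \emph{group} is a subset of $N$, and we write $S+i=S\cup\{i\}$ and $S-i=S\setminus\{i\}$. The \emph{rule} of room $r$ consists of two families of groups. The family $\cD_r$ of \emph{too small} groups is closed under taking subsets and contains $\emptyset$. The family $\cE_r$ of \emph{too large} groups is closed under taking supersets and does not contain $\emptyset$. An \emph{assignment} is a map $f:N\to R$, and it is \emph{admissible} if $f^{-1}(r)\notin\cD_r\cup\cE_r$ for every $r$.

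Price vectors are the points of the simplex
$$\Delta(R)=\Big\{p\in\RR^R ~:~ \sum_{r\in R}p[r]=1,~ p[r]\ge0~\forall r\in R\Big\},$$
and $\supp(p)$ is the set of rooms with a positive price. Agent $i$ is described by the set $L_i(p)\subseteq R$ of rooms that she likes at each $p$. The assumptions of \cite{azr-14} are that, for every agent $i$,

\medskip
\noindent(A1) $L_i(p)\ne\emptyset$ for every $p$.\\
(A2) $R\setminus\supp(p)\subseteq L_i(p)$ for every $p$.\\
(A3) $\{p : r\in L_i(p)\}$ is closed for every $r$.
\medskip

An assignment $f$ is \emph{envy-free at $p$} if $f(i)\in L_i(p)$ for all $i$. We call a profile \emph{quasi-linear} if there are vectors $v_i\in\RR^R$ such that
$$L_i(p)=\Big(\argmax_{r\in R}\,(v_i[r]-p[r])\Big)\cup\big(R\setminus\supp(p)\big).$$
The free rooms are added, as in \cite{azr-14}, so that (A1)--(A3) hold.

The \emph{incidence graph} of a family of groups $(S_r)_{r\in T}$, where $T\subseteq R$, is the bipartite graph on $N$ and $T$ that joins each room $r$ to the members of $S_r$. The family is a \emph{forest} if this graph has no cycle. Consider the following conditions on the rules.

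\medskip
\noindent(C1) If $D\in\cD_r$ and $i\in N$, then $D+i\notin\cE_r$.\\
(C2) If $D_r\in\cD_r$ for every $r\in R$, then $|N\setminus\bigcup_r D_r|\ge k$.\\
(C3) If $E_r\in\cE_r$ for every $r\in R$, then $(E_r)_{r\in R}$ is not a forest.

\begin{theorem}\label{thm-main}
For any rules, the following are equivalent.
\begin{enumerate}
\item[(a)] For every profile satisfying (A1)--(A3), some admissible assignment is envy-free at some $p^*\in\Delta(R)$.
\item[(b)] The same is true for every quasi-linear profile.
\item[(c)] Conditions (C1), (C2) and (C3) hold.
\end{enumerate}
\end{theorem}

To recover \cite[Theorem 1]{azr-14}, take positive integers $c[r]$ with sum $n$, and let $S$ be too small for $r$ if $|S|<c[r]$ and too large if $|S|>c[r]$. Then (C1) is clear. Too small groups cover at most $n-k$ agents, which is (C2). The incidence graph of too large groups has $n+k$ vertices and at least $n+k$ edges, which gives (C3).

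We deduce Theorem \ref{thm-main} from a minimax theorem, in which (A1) and (A2) are weakened to the following.

\medskip
\noindent(B) There is a permutation $\pi$ of $R$ such that, for every $i$ and $p$, some $r\in L_i(p)$ has $\pi(r)\in\supp(p)$.
\medskip

Indeed, (A1) and (A2) imply (B) with $\pi$ a cycle of length $k$, a device also used in \cite{fri-19}. If no room is free, any liked room will do. Otherwise the free rooms form a nonempty proper subset of $R$, so $\pi$ maps one of them into $\supp(p)$.

A \emph{load} for room $r$ is a function $w_r:2^N\times\Delta(R)\to[0,\infty)$ that is nondecreasing in the group and continuous in the prices. For later use we allow a set $Z\subseteq N$ of agents whose preferences are unknown. A family of groups is \emph{$Z$-acyclic} if every cycle of its incidence graph contains at least two agents of $Z$. For $|Z|\le1$ this just means that it is a forest. Only the case $Z=Y=\emptyset$ of the next theorem is needed for Theorem \ref{thm-main}.

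\begin{theorem}\label{thm-load}
Let $Y\subseteq Z\subseteq N$ with $|Z\setminus Y|\le1$. Suppose that the preferences of the agents outside $Z$ satisfy (A3) and (B), and let $w_r$ be loads with $w_r(Z,p)=0$ for all $r$ and $p$. Then there are $p^*\in\Delta(R)$ and $\lambda\ge0$ with the following properties.
\begin{enumerate}
\item[(i)] There is a $Z$-acyclic family $(S_r)_{r\in R}$ such that, for every $r$, we have $w_r(S_r,p^*)\ge\lambda$ and $r\in L_i(p^*)$ for all $i\in S_r\setminus Z$.
\item[(ii)] Every $g:Z\to R$ extends to an assignment $f$ with $f(i)\in L_i(p^*)$ for all $i\notin Z$ and $w_r(f^{-1}(r),p^*)\le\lambda$ for all $r$.
\item[(iii)] In (ii), $f$ can be chosen so that for every room $r$ there is $i\in N$ with $w_r\big((f^{-1}(r)\cup Y)+i,\,p^*\big)\ge\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given nonempty lists of rooms $M=(M_i)_{i\notin Z}$ and a map $g:Z\to R$, let $F(M,g)$ be the set of assignments $f$ that extend $g$ and satisfy $f(i)\in M_i$ for all $i\notin Z$. Put
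$$\Lambda(M,p)=\max_{g:Z\to R}~\min_{f\in F(M,g)}~\max_{r\in R}~w_r(f^{-1}(r),p).$$
This quantity is continuous in $p$ and does not increase when the lists grow.

Fix $\varepsilon>0$ and a triangulation of $\Delta(R)$ whose simplices have diameter at most $\varepsilon$, so fine that each function $w_r(S,\cdot)$ varies by at most $\varepsilon$ on each simplex. The same bound then holds for each $\Lambda(M,\cdot)$. For every vertex $x$ and every $i\notin Z$, use (B) to choose $h_i(x)\in L_i(x)$ with $\pi(h_i(x))\in\supp(x)$. For a simplex $\sigma$ of any dimension, with barycenter $b_\sigma$, set
$$M_i^\sigma=\{h_i(x) : x\text{ is a vertex of }\sigma\},\qquad \lambda^\sigma=\Lambda(M^\sigma,b_\sigma).$$
Our first goal is a simplex $\tau$ and a $Z$-acyclic family $(S_r)_{r\in R}$ such that, for every $r$,
\begin{equation}\label{eq-approx}
w_r(S_r,b_\tau)\ge\lambda^\tau-2\varepsilon\quad\text{and}\quad r\in M_i^\tau\text{ for all }i\in S_r\setminus Z.
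\end{equation}
If $\lambda^\tau=0$ for some $\tau$, then empty groups will do. So assume that $\lambda^\sigma>0$ for every $\sigma$.

For each $\sigma$ take a map $g$ that attains the maximum defining $\lambda^\sigma$, and give each $z\in Z$ the list $\{g(z)\}$. In every assignment that respects all the lists, some room $r$ receives a group from the family $\{S : w_r(S,b_\sigma)\ge\lambda^\sigma\}$. These families are closed under supersets and do not contain $\emptyset$. By Lemma \ref{lem-marriage} in Appendix \ref{sec-marriage}, there are a nonempty set $T^\sigma\subseteq R$ and a forest $(S^\sigma_r)_{r\in T^\sigma}$ such that, for every $r\in T^\sigma$,
\begin{equation}\label{eq-local}
w_r(S_r^\sigma,b_\sigma)\ge\lambda^\sigma\quad\text{and}\quad r\in M_i^\sigma\subseteq T^\sigma\text{ for all }i\in S_r^\sigma\setminus Z.
\end{equation}

\begin{claim}\label{claim-chain}
There are simplices $\sigma_1\subset\dots\subset\sigma_k$ with $T^{\sigma_1}\cup\dots\cup T^{\sigma_k}=R$.
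\end{claim}
\begin{proof}
Pick a room $r_\sigma\in T^\sigma$ for each $\sigma$. The group $S^\sigma_{r_\sigma}$ has a positive load, so it contains an agent $i\notin Z$. By \eqref{eq-local}, $r_\sigma=h_i(x)$ for some vertex $x$ of $\sigma$. Hence $\pi(r_\sigma)\in\supp(x)\subseteq\supp(b_\sigma)$. Label $\sigma$ by $\pi(r_\sigma)$. Corollary \ref{cor-chain} in Appendix \ref{sec-sperner} gives a chain of $k$ simplices with distinct labels, and the corresponding rooms $r_{\sigma_j}$ exhaust $R$.
\end{proof}

For each room $r$ let $j(r)$ be the \emph{largest} $j$ with $r\in T^{\sigma_j}$, and put $S_r=S_r^{\sigma_{j(r)}}$.

\begin{claim}\label{claim-splice}
The family $(S_r)_{r\in R}$ is $Z$-acyclic.
\end{claim}
\begin{proof}
Suppose that an agent $i\notin Z$ belongs to both $S_r$ and $S_t$, where $j(r)\le j(t)$. The lists grow along the chain, so \eqref{eq-local} gives
$$r\in M_i^{\sigma_{j(r)}}\subseteq M_i^{\sigma_{j(t)}}\subseteq T^{\sigma_{j(t)}}.$$
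By the maximality of $j(r)$ we get $j(r)=j(t)$.

Now consider a cycle that contains at most one agent of $Z$. Any two of its rooms are joined by a path along the cycle that avoids $Z$, so all its rooms have the same index $j$. The whole cycle then lies in the incidence graph of $(S_r^{\sigma_j})_{r\in T^{\sigma_j}}$, which is impossible because this family is a forest.
\end{proof}

Let $\tau=\sigma_k$. For a room $r$ and $\sigma=\sigma_{j(r)}$ we have $M_i^\sigma\subseteq M_i^\tau$ for all $i\notin Z$, and therefore
$$w_r(S_r,b_\tau)\ge w_r(S_r,b_\sigma)-\varepsilon\ge\lambda^\sigma-\varepsilon\ge\Lambda(M^\tau,b_\sigma)-\varepsilon\ge\lambda^\tau-2\varepsilon.$$
Together with \eqref{eq-local}, this proves \eqref{eq-approx}.

Let $\varepsilon\to0$ along a sequence on which the lists $M^\tau=M$ and the family $(S_r)$ are constant and $b_\tau$ converges to some $p^*$. By (A3), $M_i\subseteq L_i(p^*)$ for all $i\notin Z$. Set $\lambda=\Lambda(M,p^*)$. Then (i) follows from \eqref{eq-approx} by continuity, and (ii) follows from the definition of $\Lambda$.

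It remains to prove (iii). Since $|Z\setminus Y|\le1$, the family $(S_r\setminus Y)_{r\in R}$ is a forest. Choose a root in each component of its incidence graph, taking the agent in $Z\setminus Y$, if there is one, as the root of her component. Let $H_r$ be the set of children of room $r$. The sets $H_r$ are pairwise disjoint, $H_r\subseteq S_r\setminus Z$, and $S_r$ has at most one member outside $H_r\cup Y$, namely the parent of $r$.

Given $g$, choose among the assignments that satisfy (ii) one that maximizes $\sum_r|H_r\cap f^{-1}(r)|$. Fix a room $r$. If $H_r\subseteq f^{-1}(r)$, then $S_r\subseteq(f^{-1}(r)\cup Y)+i$ for some $i$, and (i) gives the required inequality. Otherwise take $i\in H_r\setminus f^{-1}(r)$ and move her to $r$. She is not in $Z$ and she likes $r$. The move increases the sum, and it does not raise the load of any other room. By the choice of $f$ we must have $w_r(f^{-1}(r)+i,p^*)>\lambda$, and (iii) follows by monotonicity.
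\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Clearly (a) implies (b). To see that (c) implies (a), define loads that do not depend on prices by
$$w_r(S)=\begin{cases}0,&\text{if }S-i\in\cD_r\text{ for some }i\in N,\\ 2,&\text{if }S\in\cE_r,\\ 1,&\text{otherwise.}\end{cases}$$
By (C1) the first two cases are exclusive. The first is preserved by passing to subsets and the second by passing to supersets, so $w_r$ is nondecreasing. Apply Theorem \ref{thm-load} with $Z=Y=\emptyset$, and let $f$ be as in (ii) and (iii). It is envy-free at $p^*$.

If $\lambda>1$, then (i) gives a forest of too large groups, contrary to (C3). So $\lambda\le1$, and by (ii) no group $f^{-1}(r)$ is too large. If $\lambda>0$, then for each $r$ there is $i$ with $w_r(f^{-1}(r)+i)>0$. Then $f^{-1}(r)-i\notin\cD_r$, so $f^{-1}(r)$ is not too small. If $\lambda=0$, then for each $r$ there is $i_r$ with $f^{-1}(r)-i_r\in\cD_r$. Were some $f^{-1}(t)$ too small, this group and the groups $f^{-1}(r)-i_r$ for $r\ne t$ would leave out at most $k-1$ agents, contrary to (C2). In both cases $f$ is admissible.

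We turn to the proof that (b) implies (c). Put $\delta=1/k$. When a condition fails we will construct values $v_i[r]\in[0,\delta]$ such that, for every $p\in\RR^R$, no admissible assignment has all agents \emph{optimizing}, that is, maximizing $v_i[r]-p[r]$. This refutes (b). Indeed, if $p\in\Delta(R)$ has full support, then envy-freeness means that all agents optimize. If some room is free, then the most expensive room costs at least $1/(k-1)>\delta$, so nobody likes it and it stays empty.

\begin{claim}\label{claim-forest}
Let $(S_r)_{r\in R}$ be a forest with union $U$. Put $v_i[r]=\delta$ if $i\in S_r$ and $v_i[r]=0$ otherwise. Let $p\in\RR^R$, let $f$ be an assignment in which the agents of $U$ optimize, and let $C$ be the set of rooms in a component of the incidence graph.
\begin{enumerate}
\item If $C$ contains one of the cheapest rooms of $R$, then $S_r\subseteq f^{-1}(r)$ for some $r\in C$.
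\item If $C$ contains one of the most expensive rooms of $R$, then there is $r\in C$ such that every agent of $U\cap f^{-1}(r)$ belongs to $S_r$ and to no other group of the family.
\end{enumerate}
\end{claim}
\begin{proof}
(1) Let $T$ be the set of rooms in $C$ with price $\min p$, and let $X=\bigcup_{r\in T}S_r$. An agent $i\in X$ can get utility $\delta-\min p$, so $i\in S_{f(i)}$ and $f(i)\in T$. The subgraph induced on $T\cup X$ has at most $|T|+|X|-1$ edges, of which $|X|$ have the form $\{i,f(i)\}$. Hence some room $r\in T$ meets only edges of this form, and $S_r\subseteq f^{-1}(r)$.

(2) Let $T$ be the set of rooms in $C$ with price $\max p$. Suppose that $i\in U$ and $f(i)\in T$. For every $t$ with $i\in S_t$ we have $v_i[f(i)]-\max p\ge\delta-p[t]$. This forces $i\in S_{f(i)}$ and $t\in T$. Let $X$ be the set of such agents who belong to at least two groups. The subgraph induced on $T\cup X$ has at least $2|X|$ and at most $|T|+|X|-1$ edges. So $|X|<|T|$, and some room of $T$ receives no member of $X$.
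\end{proof}

If (C3) fails, apply part (1) to a forest of too large groups. At any prices, some room receives a too large group.

If (C2) fails, take too small groups $D_r$ that leave out the agents $x_1,\dots,x_m$, where $m\le k-1$. By shrinking the groups we may assume that they are disjoint and have the same union. Number the rooms $r_1,\dots,r_k$, and add each $x_j$ to the groups of $r_j$ and $r_{j+1}$. The result is a forest with union $N$. By part (2), at any prices some room $r$ receives a subset of $D_r$.

If (C1) fails, take $D\in\cD_r$ with $D+j\in\cE_r$. Let every agent value every room other than $r$ at $\delta/2$. Let $v_i[r]$ be $\delta$ for $i\in D$, be $\delta/2$ for $i=j$ if $j\notin D$, and be $0$ for all other agents. Put $d=p[r]-\min_{t\ne r}p[t]$. When all agents optimize, the group in room $r$ is contained in $D$ if $d>0$, contains $D+j$ if $d<0$, and equals $D$ or $D+j$ if $d=0$. The rule rejects it in each case.
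\end{proof}

\section{Variations of the problem}\label{sec-variations}

\subsection{Several secretive agents}
Suppose that prices must be posted without consulting the agents in a set $Z$, who then choose their rooms freely. Say that $p$ is \emph{safe for $Z$} if every $g:Z\to R$ extends to an admissible assignment $f$ with $f(i)\in L_i(p)$ for all $i\notin Z$. For $1\le s\le n$ consider the following conditions, which for $s=1$ are (C1)--(C3).

\medskip
\noindent(C1$_s$) If $D\in\cD_r$ and $|X|\le s$, then $D\cup X\notin\cE_r$.\\
(C2$_s$) If $D_r\in\cD_r$ for every $r$, then $|N\setminus\bigcup_rD_r|\ge k+s-1$.\\
(C3$_s$) If $E_r\in\cE_r$ for every $r$ and $|Z|=s$, then $(E_r)_{r\in R}$ is not $Z$-acyclic.

\begin{theorem}\label{thm-secret}
For any rules and any $1\le s\le n$, the following are equivalent.
\begin{enumerate}
\item[(a)] For every set $Z$ of $s$ agents and every profile of the other agents satisfying (A1)--(A3), some $p^*\in\Delta(R)$ is safe for $Z$.
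\item[(b)] The same is true for every such $Z$ and every quasi-linear profile.
\item[(c)] Conditions (C1$_s$), (C2$_s$) and (C3$_s$) hold.
\end{enumerate}
\end{theorem}

\begin{proof}
Again (a) implies (b). Assume (c), fix $z\in Z$ and put $Y=Z-z$. Let $w_r(S)=0$ if $(S\setminus Y)-i\in\cD_r$ for some $i\in N$, let $w_r(S)=2$ if $S\in\cE_r$, and let $w_r(S)=1$ otherwise. By (C1$_s$) this is a well-defined load, and $w_r(Z)=0$. Take $p^*$ and $\lambda$ from Theorem \ref{thm-load} and, given $g$, take $f$ as in (ii) and (iii).

By (i) and (C3$_s$) we have $\lambda\le1$, so no group of $f$ is too large. If $\lambda>0$, then by (iii) each room $r$ has $(f^{-1}(r)\setminus Y)-i\notin\cD_r$ for some $i$, so no group is too small. If $\lambda=0$, then for each $r$ some group $(f^{-1}(r)\setminus Y)-i_r$ is too small. Were $f^{-1}(t)$ itself too small, using it for room $t$ would leave out at most $(s-1)+(k-1)$ agents, contrary to (C2$_s$). This proves (a).

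Now suppose that (c) fails. We construct $Z$ and values in $[0,\delta]$ for the other agents so that, for every $p\in\RR^R$, some $g$ has no admissible extension in which the other agents optimize. This refutes (b): At a price vector with a free room, it is enough to send $Z$ away from a most expensive room, which then stays empty.

If (C1$_s$) fails for $r$, $D$ and $X$, choose $Z\supseteq X$ of size $s$. The other agents value room $r$ at $\delta$ if they belong to $D$ and at $0$ if they do not, and they value all other rooms at $\delta/2$. If $p[r]\ge\min_{t\ne r}p[t]$, send $Z$ away from $r$; room $r$ then receives a subset of $D$. Otherwise send $Z$ to $r$, which then receives a superset of $D\cup X$.

If (C2$_s$) fails, take disjoint too small groups $D_r$ that leave out a set $X$ of at most $k+s-2$ agents. Choose $Z$ of size $s$ with $Z\subseteq X$ or $X\subseteq Z$, so that $|X\setminus Z|\le k-2$. Build a forest from the groups $D_r\setminus Z$ and the agents of $X\setminus Z$, as was done for (C2). Its union is $N\setminus Z$, and none of its components contains all the rooms. Given $p$, let $C$ be the set of rooms in a component with a most expensive room, and send $Z$ outside $C$. By Claim \ref{claim-forest}(2), some $r\in C$ receives a subset of $D_r$.

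If (C3$_s$) fails for $(E_r)$ and $Z$, use the forest $(E_r\setminus Z)_{r\in R}$. Given $p$, let $C$ be the set of rooms in a component with a cheapest room. An agent of $Z$ belongs to $E_r$ for at most one $r\in C$, since otherwise she would close a cycle containing no other agent of $Z$. Send her to that room if it exists, and anywhere otherwise. By Claim \ref{claim-forest}(1), some $r\in C$ receives all of $E_r$.
\end{proof}

\subsection{Cake cutting and compensable tenants}
In the cake-cutting problem \cite{seg-21,str-80,woo-80} an interval is cut into $k$ consecutive pieces, and $p[r]$ is the length of piece $r$. Agents are \emph{hungry} if $L_i(p)\cap\supp(p)\ne\emptyset$ for all $i$ and $p$.

In the model of \cite{seg-22} prices are vectors $q\in\RR^R$ with sum $1$, possibly with negative entries. Agents are \emph{compensable} if there is $K\ge1$ such that, whenever $\min q\le0$ and $\max q=K$, each agent likes a room that costs less than $K$.

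\begin{proposition}
In Theorems \ref{thm-main} and \ref{thm-secret}, statements (a) and (c) remain equivalent if (A2) is replaced by the assumption that agents are hungry. The same holds for compensable agents, with (A1) and (A3) imposed on the larger set of prices and $p^*$ sought in that set.
\end{proposition}

\begin{proof}
The proofs that (c) implies (a) use only (A3) and (B), and hungry agents satisfy (B) with $\pi$ the identity. For compensable agents we use the substitution $q[r]=K-(Kk-1)p[r]$ of \cite{seg-22}. If $p$ is on the boundary of $\Delta(R)$, then $\max q=K$ and $\min q\le(1-K)/(k-1)\le0$. So the agents are hungry in terms of $p$.

For the converse, recall that our counterexamples work for all real price vectors. With values in $[0,\delta]$, agents who maximize $v_i[r]+p[r]$ are hungry, and agents who maximize $v_i[r]-q[r]$ are compensable with $K=1$.
\end{proof}

\subsection{Conflicts and households}
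We work out the conditions in two cases. In the first, the edges of a graph $G$ on $N$ join agents who must not share a room. Let $\rho$ be the number of edges in a spanning forest of $G$, so that $G$ has $n-\rho$ components.

\begin{proposition}
Let $u\ge1$ be an integer. Suppose that each room must receive between $1$ and $u$ agents, no two of them adjacent in $G$. An admissible envy-free allocation exists for every profile satisfying (A1)--(A3) if and only if
$$k\le n\le ku-\rho(u-1).$$
\end{proposition}

\begin{proof}
Only the empty group is too small, so (C1) holds and (C2) says that $n\ge k$. By passing to subsets, (C3) fails exactly when there is a forest of $k$ groups, each of which is an edge of $G$ or has size $u+1$.

Suppose that such a forest uses $j$ edges of $G$. They are distinct and contain no cycle of $G$, so $j\le\rho$. Counting the edges of the incidence graph gives $2j+(k-j)(u+1)\le n+k-1$. Hence $n>ku-j(u-1)\ge ku-\rho(u-1)$.

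Conversely, let $n>ku-\rho(u-1)$ and fix a spanning forest of $G$. If $\rho\ge k$, any $k$ of its edges violate (C3). Otherwise $G$ has $n-\rho\ge(k-\rho)u+1$ components. Using at most one agent from each component, form $k-\rho$ groups of size $u+1$ that share one agent and are otherwise disjoint. Together with the $\rho$ edges of the spanning forest, they violate (C3).
\end{proof}

In the second case agent $i$ is a household of $a_i\in\{1,\dots,a\}$ persons, and there are $W$ persons in all. Room $r$ must hold between $\ell_r$ and $u_r$ persons, where $1\le\ell_r\le u_r$ are integers.

\begin{proposition}
Let $1\le s\le n$. Statement (a) of Theorem \ref{thm-secret} holds if $u_r-\ell_r\ge sa-1$ for every $r$ and
$$\sum_r\ell_r\le W-(k-1)(a-1)-(s-1)a,\qquad \sum_ru_r\ge W+(k-1)(sa-1).$$
\end{proposition}

\begin{proof}
The first inequality gives (C1$_s$). Too small groups hold at most $\sum_r\ell_r-k<W-(k+s-2)a$ persons, which gives (C2$_s$). Finally, consider a $Z$-acyclic family with $|Z|=s$, in which agent $i$ belongs to $d_i$ groups. Deleting $s-1$ agents of $Z$ leaves a forest, so
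$$\sum_i\max\{d_i-1,0\}\le(s-1)(k-1)+(k-1)=s(k-1).$$
Counted with multiplicity, the groups thus hold at most $W+sa(k-1)<\sum_r(u_r+1)$ persons. They cannot all be too large, which is (C3$_s$).
\end{proof}

\subsection{Equitable loads}
Instead of obeying fixed rules, one may wish to crowd all rooms to the same degree. This can be done up to one agent, for any monotone measure of crowding.

\begin{proposition}\label{pro-equitable}
Assume (A3) and (B), and let $w_r$ be loads with $w_r(\emptyset,p)=0$ for all $r$ and $p$. There are $p^*$ and an assignment $f$, envy-free at $p^*$, such that every occupied room $r$ has an occupant $i$ with
$$w_r(f^{-1}(r)-i,p^*)\le w_t(f^{-1}(t),p^*)\quad\text{for all }t\in R.$$
\end{proposition}

\begin{proof}
Apply Theorem \ref{thm-load} with $Z=Y=\emptyset$ to the loads $\hat w_r(S,p)=\min_{i\in N}w_r(S-i,p)$. For any rooms $r$ and $t$ there is an agent $j$ with
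$$\hat w_r(f^{-1}(r),p^*)\le\lambda\le\hat w_t(f^{-1}(t)+j,p^*)\le w_t(f^{-1}(t),p^*).$$
If $r$ is occupied, the minimum that defines the left side is attained at one of its occupants.
\end{proof}

For additive loads and demands that come from maximizing weighted welfare, statements of this kind are known in the theory of indivisible items \cite{bar-24,fre-19,mah-25}. As an illustration we recover the theorem of \cite{mah-25} when $n\ge k$ and costs are positive, using the prices from that paper.

Let $N$ be a set of chores and $R$ a set of people with additive costs $c_r(i)>0$. Chore $i$ `likes' the people $r$ who maximize $p[r]/c_r(i)$; denote this maximum by $1/q_i(p)$. These preferences are closed and hungry, and $c_r(i)\ge p[r]q_i(p)$, with equality when $i$ likes $r$. Apply Proposition \ref{pro-equitable} to the common load $w(S,p)=\sum_{i\in S}q_i(p)$, and write $N_r=f^{-1}(r)$. No bundle is empty, since otherwise every bundle would have at most one chore and $n<k$. So $p^*$ has full support and $f$ minimizes $\sum_rc_r(N_r)/p^*[r]$, which makes it Pareto optimal. It is also envy-free up to one chore: For each $r$ there is $i\in N_r$ such that, for all $t$,
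$$c_r(N_r-i)=p^*[r]\,w(N_r-i,p^*)\le p^*[r]\,w(N_t,p^*)\le c_r(N_t).$$

\section{Final comments}\label{sec-comments}

\subsection{On empty rooms}
Declaring the empty group too small costs no generality in Theorem \ref{thm-main}. If some admissible assignment left a room empty, one could charge the whole rent to that room, and by (A2) the assignment would be envy-free. If no admissible assignment leaves a room empty, adding $\emptyset$ to every $\cD_r$ changes nothing.

\subsection{On monotonicity of the rules}
Without monotonicity, (b) of Theorem \ref{thm-main} does not imply (a). Take two rooms and five agents. Room $2$ rejects only the empty group, and room $1$ rejects exactly the groups
$$\emptyset,\quad 1,\quad 12,\quad 123,\quad 23,\quad 234,\quad 2345,\quad 12345.$$
Cut the price segment into eight closed intervals, ordered by decreasing $p[1]$. On the $m$th interval let the members of the $m$th group like room $1$ and the others room $2$, taking the union at common endpoints. Then (A1)--(A3) hold. Consecutive groups differ in one agent, so every envy-free assignment puts a rejected group in room $1$.

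For a quasi-linear profile, on the other hand, rank the agents by decreasing $v_i[1]-v_i[2]$. Putting the first $m$ agents in room $1$ is envy-free when $p[1]-p[2]$ is the point of $[-1,1]$ nearest to the $m$th of these differences. The groups obtained for $m=1$ and $m=4$ are nested, while $1$ and $2345$ are not. So one of these two assignments is admissible.

\subsection{The place of capacities}
Among rules under which no room accepts two distinct nested groups, only the capacities of \cite{azr-14} guarantee harmony. Indeed, suppose that such rules guarantee harmony, and that room $r$ accepts $S$. For $i\in S$ and $j\notin S$, the group $S-i$ is too small and $S+j$ is too large. By (C1), $S-i+j$ is then neither too large nor too small. Repeating such swaps shows that $r$ accepts all groups of size $|S|$, and hence no others.

\subsection{Scope of the model}
As in \cite{azr-14}, an agent's choice depends on the posted prices alone. The identity and number of her roommates matter only through the rules, and we do not model how a group splits its rent. Our conditions describe when harmony is guaranteed for all profiles, so a particular profile may admit a solution even if they fail. Finally, the proof involves a limit, and we make no claim about the complexity of finding $p^*$ or of checking the conditions.

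\appendix

\section{Sperner's lemma}\label{sec-sperner}

\begin{theorem}\cite{spe-28}
Suppose that every vertex $x$ of a triangulation of $\Delta(R)$ is labeled by an element of $\supp(x)$. Then the vertices of some simplex carry all $k$ labels.
\end{theorem}

\begin{corollary}\label{cor-chain}
Suppose that every nonempty simplex $\sigma$ of a triangulation of $\Delta(R)$ is labeled by an element of $\supp(b_\sigma)$, where $b_\sigma$ is its barycenter. Then there are simplices $\sigma_1\subset\dots\subset\sigma_k$ with distinct labels.
\end{corollary}

\begin{proof}
Apply Sperner's lemma to the barycentric subdivision. Its vertices are the points $b_\sigma$, and its simplices correspond to chains of simplices of the original triangulation.
\end{proof}

\section{A marriage lemma for monotone constraints}\label{sec-marriage}

The following lemma is related to Loh's theorem \cite{loh-09} that a uniform hypergraph with chromatic number greater than $t$ contains every hypertree of the same uniformity with $t$ edges. Here each color has its own hypergraph and each vertex has a list. The proof is an alternating-tree argument with a lexicographic potential, in the manner of Haxell \cite{hax-95}.

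\begin{lemma}\label{lem-marriage}
For each room $r$ let $\cE_r$ be a family of groups that is closed under supersets and does not contain $\emptyset$. For each agent $i$ let $M_i\subseteq R$ be nonempty. Suppose that every assignment $f$ with $f(i)\in M_i$ for all $i$ has $f^{-1}(r)\in\cE_r$ for some $r$. Then there are a nonempty set $T\subseteq R$ and a forest $(S_r)_{r\in T}$ such that, for every $r\in T$, we have $S_r\in\cE_r$ and $r\in M_i\subseteq T$ for all $i\in S_r$.
\end{lemma}

\begin{proof}
For $P\subseteq N$, call $f:P\to R$ \emph{proper} if $f(i)\in M_i$ for all $i\in P$ and $f^{-1}(r)\notin\cE_r$ for all $r$. The empty map is proper. Fix an inclusion-maximal set $P$ that has a proper map. By assumption $P\ne N$, so we may fix $i_0\notin P$.

A \emph{branching} for a proper $f:P\to R$ is a sequence $(i_1,r_1),\dots,(i_m,r_m)$, with $m\ge0$, in which the rooms are distinct and, for every $t$,
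$$r_t\in M_{i_t}\quad\text{and}\quad i_t\in\{i_0\}\cup f^{-1}(\{r_1,\dots,r_{t-1}\}).$$
Agents may repeat. The \emph{signature} of the branching is the vector
$$\big(|f^{-1}(r_1)|,\dots,|f^{-1}(r_m)|,\infty,\dots,\infty\big)$$
of length $k$. Choose a proper $f:P\to R$ and a branching for it with the lexicographically least signature. Put $T=\{r_1,\dots,r_m\}$ and $S_{r_t}=f^{-1}(r_t)+i_t$. Every member of $S_{r_t}$ has $r_t$ on her list.

Every $i\in\{i_0\}\cup f^{-1}(T)$ satisfies $M_i\subseteq T$. Otherwise we could append a pair $(i,r)$ with $r\in M_i\setminus T$ and lower the signature. In particular $T\ne\emptyset$, and $M_i\subseteq T$ for all members of the groups $S_r$.

Next, suppose that $S_{r_t}\notin\cE_{r_t}$. Placing $i_t$ in room $r_t$ then gives a proper map $f'$. If $i_t=i_0$, this contradicts the maximality of $P$. Otherwise $f(i_t)=r_u$ for some $u<t$. The groups in rooms $r_1,\dots,r_{u-1}$ are unchanged, so the first $u$ pairs form a branching for $f'$. Its signature agrees with the old one in the first $u-1$ entries and is smaller in entry $u$, again a contradiction. Hence $S_{r_t}\in\cE_{r_t}$.

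Finally, the groups $S_{r_1},\dots,S_{r_{t-1}}$ lie in $\{i_0\}\cup f^{-1}(\{r_1,\dots,r_{t-1}\})$, and this set meets $S_{r_t}$ only in $i_t$. On a cycle of the incidence graph, the room with the largest index would share two distinct agents with earlier groups. So there is no cycle.
\end{proof}

When $\cE_r$ consists of the groups with more than $c[r]$ members, the forest covers more than $\sum_{r\in T}c[r]$ agents, all of whose lists lie in $T$. In this case the lemma reduces to Hall's theorem with capacities.

\end{document}
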